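\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\card}[1]{\lVert #1\rVert}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Axiomatic Lower Bounds for Approximating\\ Control by Adding Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximability of electoral control has mostly been studied one voting rule at a time. We derive a tight lower bound from two axioms. The first says that a Pareto-dominated candidate is never the unique winner. The second says that a candidate is the unique winner if everyone ranks it near the top, it beats each rival almost unanimously, and its rivals are evenly matched. Borda, Bucklin, and all Pareto-efficient Condorcet-consistent rules satisfy both. Assuming the randomized Exponential Time Hypothesis, no rule that satisfies both has an $o(\log m)$-approximation for constructive control by adding voters, where $m$ is the number of candidates, or any approximation for constructive control by replacing voters. This holds for unweighted votes, and one rule in the class attains $O(\log m)$ for adding voters.

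We also consider Paretian rules whose winners survive the entry of dominated candidates. Assuming randomized Gap-ETH, if control by adding voters has an $o(\log m/\log\log m)$-approximation whose running time is a polynomial of degree $d$, then every winner is already undominated within some $O(d)$ votes.
\end{abstract}

\section{Introduction}

The outcome of an election depends on who takes part in it. In \emph{constructive control by adding voters}, a chair recruits as few new voters as possible from a given pool so that a favored candidate wins. Bartholdi, Tovey, and Trick~\cite{BTT} proposed computational hardness as a defense against this attack. They showed that it is easy under plurality and NP-hard under Condorcet voting, and many other rules have since been classified.

A chair seldom needs the very cheapest attack, so this defense is worth little if good approximations exist. Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN} studied that issue for plurality, approval, and Condorcet. Among other results, they showed that adding voters under approval has a logarithmic approximation and is Log-APX-complete. They closed by asking whether the approximability of control can be understood through axioms on the voting rule.

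We take up their question for adding voters. The difficulty is that mild axioms determine the winner in very few elections. On all other elections the rule may do anything, and it need not even be computable. A reduction must therefore keep the chair among the elections where the axioms apply.

We use two kinds of elections. In the first, every voter prefers one and the same rival to $p$, so $p$ should not win. In the second, everyone ranks $p$ near the top, almost no one prefers any given rival to $p$, and no rival stands out from the others. We then call $p$ a \emph{compromise}, and a rule that always elects such a candidate \emph{respects compromise}. Plurality does not, since a compromise may have no first-place votes. We show that it is hard to tell a pool in which a constant number of voters make $p$ a compromise from a pool in which any logarithmically many voters leave $p$ dominated.

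\paragraph{Contributions}
Table~\ref{tab} summarizes our results.

Our main result, Theorem~\ref{t:main}, assumes the randomized Exponential Time Hypothesis (rETH). It says that no rule can at once be Paretian, respect compromise, and admit an $o(\log m)$-approximation for adding voters. Time that is fixed-parameter tractable in the optimum does not help. For the same rules, control by replacing voters is inapproximable. The approval algorithm of~\cite{BCLN} applies to a rule in this class, so the best ratio compatible with the two axioms has order exactly $\log m$.

Our second result, Theorem~\ref{t:depth}, assumes randomized Gap-ETH and replaces the compromise axiom with a standard independence condition. The \emph{depth} of a winner is the least number of votes within which it is undominated. Plurality winners have depth one. We show that a good approximation with running time of degree $d$ forces all winners, in all elections, to have depth $O(d)$.

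These are necessary conditions for easy control, and they do not classify each individual rule. Some rules, such as Condorcet voting, are harder to control than our bound says~\cite{BCLN}. Our hypotheses are also stronger than $\mathrm{P}\neq\mathrm{NP}$. Proposition~\ref{p:quasi} gives a reason: in the nonunique-winner model, one rule that satisfies the two axioms can be controlled optimally in quasipolynomial time.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.3cm}p{1.7cm}p{4.6cm}p{4.9cm}}
\toprule
Rules & Action & Bound for every such rule & Attained by\\
\midrule
Paretian, respecting compromise & Adding voters & No $o(\log m)$-approximation (rETH) & $O(\log m)$ for half-approval (UW) and the Pareto rule (NUW)\\[1mm]
Paretian, respecting compromise & Replacing voters & Inapproximable (rETH) & \\[1mm]
Paretian, entry-proof, depth at least $t$ & Adding voters & Ratio $o(\log m/\log\log m)$ needs time $|I|^{\Omega(t)}$ (randomized Gap-ETH) & Exact solution in time $|I|^{t+O(1)}$ for the rule $\cald_t$ (NUW)\\
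\bottomrule
\end{tabular}
\caption{Results for constructive control, where $|I|$ is the input length. The lower bounds hold in both the unique-winner (UW) and nonunique-winner (NUW) models, with the axioms read in the same model.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$ and $\card{S}$ for the size of $S$. Logarithms are to base two unless written $\ln$.

\subsection{Elections and Election Systems}

An election $(C,V)$ consists of a set $C$ of $m$ candidates and a multiset $V$ of votes. Votes are linear orders of $C$ unless we say otherwise. A voting rule $\cale$ assigns to each election a possibly empty set $\cale(C,V)\subseteq C$.

In the unique-winner model, ``$p$ wins'' means $\cale(C,V)=\{p\}$. In the nonunique-winner model it means $p\in\cale(C,V)$. A statement that names no model holds in each, provided that the same meaning is used in the axioms and in the control problem. The candidates other than $p$ are its \emph{rivals}. A rival $c$ \emph{dominates} $p$ in a nonempty collection of votes if all of those votes rank $c$ above $p$.

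\begin{definition}\label{d:compromise}
Let $\varepsilon>0$. In an election with $n\geq1$ votes and $m\geq1/\varepsilon$ candidates, $p$ is an \emph{$\varepsilon$-compromise} if all of the following hold.
\begin{enumerate}
\item[(a)] Every vote ranks $p$ within its first $m^{\varepsilon}$ positions.
\item[(b)] Each rival is ranked above $p$ in at most $\varepsilon n$ votes.
\item[(c)] For any two rivals $c$ and $c'$, the number of votes that rank $c$ above $c'$ is within $\varepsilon n$ of $n/2$.
\item[(d)] For each rival $c$ and each $r\in[m]$, the number of votes that rank $c$ within the first $r$ positions is within $\varepsilon n$ of $rn/m$.
\end{enumerate}
\end{definition}

\begin{definition}
Let $\cale$ be a voting rule.
\begin{enumerate}
\item $\cale$ is \emph{Paretian} if a dominated candidate never wins.
\item $\cale$ \emph{respects compromise} if there is an $\varepsilon>0$ such that an $\varepsilon$-compromise always wins.
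\item $\cale$ is \emph{entry-proof} if a candidate who wins still wins after new candidates are inserted into the votes, provided that each new candidate is dominated by an old one.
\end{enumerate}
\end{definition}

Each rule may choose its own $\varepsilon$, however small. The third axiom is one direction of independence of Pareto-dominated alternatives, also known as Fishburn's reduction principle~\cite{Fis}. Plurality, maximin, and Condorcet voting satisfy it.

\begin{definition}
The \emph{depth} of $p$ in $(C,V)$ is the least size of a nonempty subcollection of $V$ in which no rival dominates $p$. It is $\infty$ if there is none. The depth of a rule is the supremum of the depths of its winning candidates, over all elections with at least one vote.
\end{definition}

A rule is \emph{Condorcet-consistent} if a candidate who beats every rival by a strict majority is its only winner. \emph{Bucklin} finds the least $r$ for which some candidate is within the first $r$ positions in a strict majority of the votes, and it chooses among those candidates. A \emph{scoring rule} awards $\alpha_r$ points for position $r$ and elects the candidates with the most points. Here $1=\alpha_1\geq\cdots\geq\alpha_m=0$, and the vector depends on $m$. \emph{Borda} uses equally spaced scores. \emph{Half-approval} gives one point for each of the first $\lfloor m/2\rfloor$ positions.

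\begin{proposition}\label{p:examples}
In the unique-winner model, the following rules are Paretian and respect compromise:
\begin{enumerate}
\item every Paretian Condorcet-consistent rule;
\item Bucklin;
\item every scoring rule for which there is a $\delta\in(0,1)$ with $\alpha_{\lceil m^{\delta}\rceil}\geq\delta+\frac1m\sum_r\alpha_r$ for all large $m$. This includes Borda and half-approval.
\end{enumerate}
\end{proposition}

\begin{proof}
The first item follows from condition (b) with any $\varepsilon<1/2$.

Under Bucklin, a candidate who dominates $p$ reaches a majority at an earlier position than $p$ does. Now let $p$ be an $\varepsilon$-compromise with $\varepsilon=1/10$. All votes have $p$ within the first $\lfloor m^{\varepsilon}\rfloor$ positions. By (d), each rival is there in at most $(m^{\varepsilon-1}+\varepsilon)n<n/2$ votes. Thus $p$ wins.

Under a scoring rule, a candidate who dominates $p$ has at least as many points as $p$. Choose $\varepsilon<\delta$ so small that the assumed inequality holds for all $m\geq1/\varepsilon$. By (a), an $\varepsilon$-compromise has at least $n\alpha_{\lceil m^{\delta}\rceil}$ points. By (d), each rival has at most
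\[
n\sum_{r<m}(\alpha_r-\alpha_{r+1})\Bigl(\frac rm+\varepsilon\Bigr)=n\Bigl(\varepsilon+\frac1m\sum_r\alpha_r\Bigr)
\]
points, which is fewer.
\end{proof}

The first item covers Condorcet voting, Copeland, maximin, Kemeny, Black, Nanson, Baldwin, Schulze, and ranked pairs. See~\cite{Handbook} for these rules.

\subsection{Electoral Control Problems}

We use the optimization problem and the measure of~\cite{BCLN}.

\begin{center}\small
\begin{tabular}{lp{12.5cm}}
\toprule
\multicolumn{2}{c}{\textsc{Minimum Constructive Control by Adding Voters} (opt-$\cale$-CCAV)}\\
\midrule
\textbf{Given:} & Candidates $C$, registered votes $V$, unregistered votes $W$, and $p\in C$.\\
\textbf{Solution:} & A collection $W'\subseteq W$ such that $p$ wins $(C,V\cup W')$.\\
\textbf{Measure:} & $1+\card{W'}$.\\
\bottomrule
\end{tabular}
\end{center}

The decision problem $\cale$-CCAV asks whether some solution has $\card{W'}$ at most a given limit. Control by \emph{replacing} voters (see~\cite{ENRRYZ}), denoted opt-$\cale$-CCRV, has the same input and measure. Its solutions are pairs $V'\subseteq V$ and $W'\subseteq W$ of equal size such that $p$ wins $(C,(V-V')\cup W')$. All of our reductions produce unweighted votes, so our lower bounds also cover the weighted problems.

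\subsection{Approximations and Hardness}

We write $|I|$ for the length of an instance $I$ and $\OPT$ for the least measure of a solution. An $r(m)$-approximation algorithm returns a solution of measure at most $r(m)\cdot\OPT$ if a solution exists, and returns none otherwise. It runs in polynomial time unless we say otherwise. A problem is \emph{inapproximable} if it has no approximation algorithm with any ratio.

We use two standard hypotheses. Both concern randomized algorithms with error at most $1/3$ and 3-CNF formulas with $N$ clauses.

\begin{description}
\item[rETH] (see~\cite{IPZ}). There is a $\delta>0$ such that satisfiability cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma, it does not matter whether $N$ counts clauses or variables.
\item[Randomized Gap-ETH] (see~\cite[Conjecture~2.5]{CCK}). There are $\delta,\gamma\in(0,1)$ such that no algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.
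\end{description}

Our main proof uses one external result. It is the reduction by which Guruswami, Lin, Ren, Sun, and Wu derived the Parameterized Inapproximability Hypothesis from ETH.

\begin{theorem}[\cite{GLRSW}]\label{t:pcp}
There is a $\gamma_0>0$ with the following property. For every $\beta>0$ there are a constant $b$ and an algorithm that, in time $O(2^{\beta N})$, turns a 3-CNF formula with $N$ clauses into a nonempty list of at most $b$ constraints. Each constraint involves two variables over an alphabet of size $O(2^{\beta N})$. If the formula is satisfiable, then some assignment satisfies all the constraints. Otherwise, every assignment violates at least a $\gamma_0$ fraction of them.
\end{theorem}

\section{Approximations}

We first exhibit rules that satisfy our axioms and are comparatively easy to control. They show how far any lower bound from these axioms can go.

\subsection{Rules with Logarithmic Approximations}

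The \emph{Pareto rule} elects every undominated candidate.

\begin{proposition}\label{p:upper}
In each winner model there is a Paretian rule $\cale$ that respects compromise and for which opt-$\cale$-CCAV has an $O(\log m)$-approximation algorithm.
\end{proposition}

\begin{proof}
In the unique-winner model, take half-approval, which satisfies the axioms by Proposition~\ref{p:examples}. Replacing each vote by the set of its first $\lfloor m/2\rfloor$ candidates gives an equivalent instance under approval voting. That problem has an $O(\log m)$-approximation, even with weights~\cite[Proposition~3.2]{BCLN}.

In the nonunique-winner model, take the Pareto rule. It respects compromise by condition (b). If $p$ does not already win, consider the rivals that dominate $p$ in $V$. A collection $W'$ is a solution exactly when each of these rivals is ranked below $p$ by some vote in $W'$. This is a set cover problem with fewer than $m$ elements, so the greedy algorithm has ratio $1+\ln m$.
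\end{proof}

\subsection{Rules of Small Depth}

Let $\cald_t$ be the rule that elects all candidates of depth at most $t$, and elects everyone if there are no votes.

\begin{proposition}\label{p:quasi}
The following hold in the nonunique-winner model.
\begin{enumerate}
\item For each fixed $t\geq1$, the rule $\cald_t$ is Paretian and entry-proof and has depth $t$. Moreover, opt-$\cald_t$-CCAV can be solved exactly in time $|I|^{t+O(1)}$.
\item With $t=\lfloor\log m\rfloor+1$, the rule $\cald_t$ is Paretian and respects compromise. Moreover, opt-$\cald_t$-CCAV can be solved exactly in time $|I|^{O(\log m)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A dominated candidate has infinite depth, so both rules are Paretian. If $p$ does not already win, list the nonempty subcollections of $V\cup W$ that have at most $t$ votes and in which $p$ is undominated. One with the fewest votes from $W$ gives an optimal solution. This proves both time bounds.

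Let $t$ be fixed, and let a new candidate $x$ be dominated by an old candidate $c$. In any subcollection in which $x$ dominates $p$, so does $c$. Thus inserting such candidates leaves the depth of $p$ unchanged. Depth $t$ occurs in an election with $t$ votes and $t$ rivals in which the $i$th rival is below $p$ only in the $i$th vote.

Finally, let $t=\lfloor\log m\rfloor+1$ and let $p$ be a $\frac12$-compromise. Sample $t$ votes independently and uniformly. A given rival dominates $p$ in the sample with probability at most $2^{-t}<1/m$. Hence $p$ is undominated in some sample.
\end{proof}

So, in the nonunique-winner model, our two main axioms do not imply that CCAV is NP-hard, unless all of NP has quasipolynomial-time algorithms.

\section{Inapproximability}

We first prove a gap result for set systems. We then turn these set systems into elections. Elements will become voters, sets will become rivals, and a voter will prefer a rival to $p$ exactly when the element lies in the set.

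\subsection{A General Gap Construction}

A \emph{label system} with $n$ groups consists of sets of variables $X_1,\ldots,X_n$ and, for each $j$, a set $A_j$ of assignments to $X_j$. The members of the disjoint union $A$ of the $A_j$ are called \emph{labels}. Labels in $A_i$ and $A_j$, with $i\neq j$, \emph{agree} if they coincide on $X_i\cap X_j$. A \emph{clique} is a set of pairwise agreeing labels from distinct groups. A set of labels is \emph{$t$-safe} if it contains no clique with more than $t$ labels.

The next lemma produces safe sets without searching for cliques among the labels. Let
\[
\rho(n,s)=\tfrac12\,(ns^{2n})^{-s}.
\]

\begin{lemma}\label{l:safe}
There is a randomized algorithm that, given a label system with $n$ groups and integers $t\geq0$ and $s\geq1$, always outputs a $t$-safe set $S\subseteq A$. Every $t$-safe set of at most $s$ labels is contained in $S$ with probability at least $\rho(n,s)$. The running time is $2^s+\card{A}$ times a polynomial in $n$, $s$, and the length of a label.
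\end{lemma}

\begin{proof}
Give each partial assignment $x$ that occurs below an independent uniform value $h(x)\in[s^2]$. A \emph{signature} is a pair $(j,y)\in[n]\times[s^2]^n$. The signature of a label $a\in A_j$ is $(j,y)$, where $y_i$ is the value of $h$ on the restriction of $a$ to $X_i\cap X_j$. Signatures $(j,y)$ and $(i,y')$ \emph{match} if $i\neq j$ and $y_i=y'_j$.

Draw $s$ signatures independently and uniformly. If more than $t$ of them match pairwise, output $\emptyset$. Otherwise, output all labels whose signatures were drawn. Labels that agree have matching signatures, so the output is always $t$-safe.

Let $L$ be a nonempty $t$-safe set of at most $s$ labels. Two labels from different groups that do not agree have matching signatures with probability $1/s^2$. Hence, with probability at least $1/2$, this happens to no pair in $L$. In that case at most $t$ of the signatures of $L$ match pairwise. Fix a sequence of length $s$ that lists exactly these signatures, with repetitions if needed. The algorithm draws this sequence with probability $(ns^{2n})^{-s}$, and its output then contains $L$.
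\end{proof}

Lemma~\ref{l:safe} captures $s$ given labels with probability $2^{-O(s\log s)}$ when $n$ is fixed. For a tight bound we need probability $2^{-O(s)}$. To get it, we pass to the edges of a random graph. Every small set of edges in that graph splits into stars of bounded size, and each star can be captured separately with constant probability.

\begin{proposition}\label{p:gap}
For all $\eta,\beta\in(0,1)$ there are constants $k_0,c_0>0$ and a randomized algorithm with the following properties. Given a 3-CNF formula $\varphi$ with $N$ clauses, where $N$ is sufficiently large, it outputs
\begin{itemize}
\item an integer $M$ with $2^{\beta N}\leq M=O(2^{\beta N})$,
\item a set $U$ of at most $M^4$ elements, divided into $k$ possibly empty classes, where $k$ is even and $16/\eta\leq k\leq k_0$, and
\item subsets $F_1,\ldots,F_{M^2}$ of $U$.
\end{itemize}
It runs in time $O(M^6)$, and the following hold with probability $1-o(1)$.
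\begin{enumerate}
\item If $\varphi$ is satisfiable, then there is a set $H\subseteq U$ with exactly one element in each class such that $\card{H\cap F_\ell}\leq\eta k$ for every $\ell$.
\item If $\varphi$ is unsatisfiable, then every set of at most $c_0\log M$ elements of $U$ is contained in some $F_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The labels.} Choose a positive integer $w$ with $(1-\gamma_0)^w\leq\eta/2$. Apply Theorem~\ref{t:pcp} with $\beta/(3w)$ in place of $\beta$, and let $E$ be the resulting list of constraints. Form one group for each $w$-tuple of constraints, so that $n=\card{E}^w$. The labels of a group are the assignments to its at most $2w$ variables that satisfy its constraints. Set
\[
t=\lfloor\eta n/2\rfloor,\qquad s=8n,\qquad g=2\lceil s/\eta\rceil,\qquad k=ng,\qquad M=2^{n\lceil\beta N/n\rceil}.
\]
The numbers $n$, $t$, $s$, $g$, and $k$ are bounded independently of $N$. Also, $k$ is even and at least $16/\eta$. Since $\card{A}=O(2^{2\beta N/3})$, we have $\card{A}\leq M$ for large $N$.

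If $\varphi$ is satisfiable, there is a clique with $n$ labels. Suppose that $\varphi$ is unsatisfiable. The labels of a clique extend to one common assignment, which satisfies at most $(1-\gamma_0)\card{E}$ constraints. The groups of the clique are tuples of such constraints, so there are at most $(1-\gamma_0)^wn\leq\eta n/2$ of them. Thus every set of labels is $t$-safe in this case.

\medskip\noindent
\emph{The elements.} Take disjoint sets $Z_1,\ldots,Z_g$, each consisting of $M^2$ new objects called \emph{tags}. Join each label to each tag independently with probability $M^{-1/n}$. Let $U$ be the edge set of this bipartite graph. An edge between $A_j$ and $Z_i$ belongs to class $(j,i)$, so there are $k$ classes. For large $N$ the graph has at most $M^3$ vertices and at most $gM^3\leq M^4$ edges.

\medskip\noindent
\emph{The sets.} We sample one set $F\subseteq U$ as follows, with all choices independent.
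\begin{itemize}
\item For each label $a$, draw $s$ uniform indices from $[g]$, and let $J_a$ be the set of indices drawn.
\item For each tag $z$, obtain a $t$-safe set $S_z$ from Lemma~\ref{l:safe} with parameter $s$.
\item Put an edge $(a,z)$ with $z\in Z_i$ into $F$ if $i\in J_a$ or $a\in S_z$.
\end{itemize}
Let $F_1,\ldots,F_{M^2}$ be independent samples. Each takes time $M^3(\log M)^{O(1)}$, so the total time is $O(M^6)$.

\medskip\noindent
\emph{Proof of the first property.} Fix a clique $a_1,\ldots,a_n$ with $a_j\in A_j$. A given tag is adjacent to all of its labels with probability $1/M$. So, except with probability at most $g(1-1/M)^{M^2}\leq ge^{-M}$, each $Z_i$ contains a common neighbor $z_i$ of these labels. Let
\[
H=\{(a_j,z_i)\mid j\in[n],\ i\in[g]\}.
\]
This set has one element in each class.

Consider any set $F$ that the sampler can produce. For each $j$, at most $s$ indices $i$ lie in $J_{a_j}$. For each $i$, at most $t$ of the labels $a_j$ lie in $S_{z_i}$, because those labels form a clique. Therefore
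\[
\card{H\cap F}\leq ns+gt\leq\frac{\eta ng}2+\frac{\eta ng}2=\eta k.
\]

\medskip\noindent
\emph{Proof of the second property.} Let $\sigma=\min\{g^{-s},\rho(n,s)\}$ and $K=\lfloor\log M/\log(1/\sigma)\rfloor$. Then $\sigma^K\geq1/M$. Since $n$ is bounded, there is a constant $c_0>0$ with $c_0\log M\leq K\leq\log M$ for large $N$.

We first show that small subgraphs are sparse. A fixed set of $u$ vertices spans at least $4nu$ edges with probability at most
\[
(u^2)^{4nu}\,(M^{-1/n})^{4nu}=(u^{8n}M^{-4})^u.
\]
There are at most $M^{3u}$ such sets. So the probability that this happens for some set with $1\leq u\leq2K$ is at most
\[
\sum_{u=1}^{2K}\Bigl(\frac{(2\log M)^{8n}}{M}\Bigr)^u=o(1).
\]
Fix a graph for which it does not happen. Every nonempty subgraph with at most $2K$ vertices then has a vertex of degree less than $8n=s$.

Let $L$ be a set of at most $K$ edges. Repeatedly choose a vertex of degree less than $s$ in what remains of the graph formed by $L$. Let that vertex \emph{own} its remaining edges, and delete it. In the end each edge of $L$ is owned by one of its endpoints, each vertex owns fewer than $s$ edges, and at most $K$ vertices own any edge.

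Suppose that a label $a$ owns some edges. With probability at least $g^{-s}$, the set $J_a$ contains every index $i$ for which one of these edges ends in $Z_i$. Suppose that a tag $z$ owns some edges. Their labels form a $t$-safe set because $\varphi$ is unsatisfiable, so $S_z$ contains them all with probability at least $\rho(n,s)$. In either case, the event puts all edges of that owner into $F$. The events for different owners are independent. Hence
\[
\Pr[L\subseteq F]\geq\sigma^K\geq1/M.
\]
It follows that $L$ lies in none of the $M^2$ samples with probability at most $e^{-M}$. There are at most $(M^4+1)^K=2^{O(\log^2M)}$ choices of $L$, so a union bound completes the proof.
\end{proof}

\subsection{Rules That Respect Compromise}

We can now prove our main result. It makes no assumption about the complexity of computing the winners.

\begin{theorem}\label{t:main}
Assume rETH. Let $\cale$ be a Paretian voting rule that respects compromise.
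\begin{enumerate}
\item There is no $o(\log m)$-approximation algorithm for opt-$\cale$-CCAV, even with running time $f(\OPT)\cdot|I|^{O(1)}$ for an arbitrary function $f$. Moreover, $\cale$-CCAV is not in $\mathrm{P}$.
\item opt-$\cale$-CCRV is inapproximable.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an $\varepsilon$ for which every $\varepsilon$-compromise wins. Decreasing $\varepsilon$ preserves this property, so we may assume that $\varepsilon\leq1/2$. Given a formula $\varphi$ with $N$ clauses, apply Proposition~\ref{p:gap} with $\eta=\varepsilon/4$ and with a value of $\beta$ to be chosen at the end. We assume below that $N$ is large and that the two properties of that proposition hold.

\begin{construction}\label{c:election}
Let $m$ be the least integer such that $m\geq(M^2+1)^{\lceil1/\varepsilon\rceil}$ and $k/2$ divides $m-1$.
\begin{itemize}
\item The candidates are $p$ and $m-1$ rivals. Of these, $M^2$ rivals $c_1,\ldots,c_{M^2}$ correspond to the sets $F_\ell$.
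\item List the rivals in a fixed order and cut the list into $k/2$ blocks of equal size. The $k$ \emph{base orders} are the $k/2$ cyclic shifts of the list by whole blocks, together with their reverses. Number the classes of $U$ from $1$ to $k$ and give each class its own base order.
\item To \emph{lift} a set of rivals in a base order means to form the following vote: those rivals in any order, then $p$, then the other rivals in the base order.
\item For each $u\in U$ there is one unregistered vote. It lifts $\{c_\ell\mid u\in F_\ell\}$ in the base order of the class of $u$.
\item There is one registered vote $v_0$. It lifts all of $c_1,\ldots,c_{M^2}$ in the base order of class~$1$.
\end{itemize}
\end{construction}

Suppose that $\varphi$ is unsatisfiable. Any collection of at most $c_0\log M$ unregistered votes comes from a subset of some $F_\ell$. These votes and $v_0$ all rank $c_\ell$ above $p$. Since $\cale$ is Paretian, adding them does not make $p$ win.

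Suppose that $\varphi$ is satisfiable. Add the $k-1$ votes that come from the elements of $H$ in classes $2,\ldots,k$. The resulting election has $k$ votes, one for each base order. We show that $p$ is an $\varepsilon$-compromise in it.

We have $m\geq1/\varepsilon$ for large $N$. The position of $p$ is always at most $M^2+1\leq m^{\varepsilon}$, which gives (a). Since $k\geq64/\varepsilon$, each rival is lifted in at most $\eta k+1\leq\varepsilon k/3$ votes, which gives (b).

Exactly $k/2$ base orders rank a rival $c$ above a rival $c'$, because the base orders come in reversed pairs. Their relative order changes only in votes that lift one of them, and there are at most $2\varepsilon k/3$ such votes. This gives (c).

For (d), fix a rival $c$. Let $B(x)$ count the base orders that have $c$ within the first $x$ positions, with $B(x)=0$ for $x\leq0$. The block of $c$ occupies each of the $k/2$ block positions in exactly two base orders. So
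\[
\Bigl|B(x)-\frac{kx}{m-1}\Bigr|\leq2\qquad\text{for }0\leq x\leq m-1.
\]
In a vote that does not lift $c$, its position exceeds its base position by at least $1$ and at most $M^2+1$. Thus the number of votes with $c$ within the first $r$ positions lies between $B(r-M^2-1)-\varepsilon k/3$ and $B(r-1)+\varepsilon k/3$. It therefore differs from $kr/m$ by at most
\[
\frac{\varepsilon k}3+2+\frac{k(M^2+1)}m.
\]
This is at most $\varepsilon k$ for large $N$, because $k\geq64/\varepsilon$ and $m\geq(M^2+1)^2$. Hence (d) holds. So $p$ wins, and $\OPT\leq k\leq k_0$.

Now suppose that opt-$\cale$-CCAV has an $r(m)$-approximation algorithm with $r(m)=o(\log m)$ and running time $f(\OPT)|I|^d$, where $d\geq1$. Run it for $\max_{i\leq k_0}f(i)\cdot|I|^d$ steps. Accept $\varphi$ if it returns a solution with at most $c_0\log M$ votes. An unsatisfiable formula is rejected, since no such solution exists. A satisfiable formula is accepted, since $\log m=\Theta(\log M)$ and so $k_0r(m)\leq c_0\log M$ for large $N$. A decision algorithm for $\cale$-CCAV with running time $O(|I|^d)$ can be used in the same way, with limit $k-1$.

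For replacing voters, register $k$ copies of $v_0$ instead of one. If $\varphi$ is satisfiable, replacing $k-1$ of them produces the election above. If $\varphi$ is unsatisfiable, every replacement leaves copies of $v_0$ together with at most $k\leq c_0\log M$ unregistered votes, so $p$ is dominated. Thus a solution exists exactly when $\varphi$ is satisfiable. An approximation algorithm with any ratio and running time $O(|I|^d)$ therefore decides $\varphi$.

It remains to choose $\beta$. Let $D=2\lceil1/\varepsilon\rceil+5$. Each instance has length $O(M^D)$ and is built in time $O(M^{D+1})$. The exponent $D$ does not depend on $\beta$, although the hidden constants do. In each case we decide $\varphi$ with error $o(1)$ in time
\[
O(M^{(D+1)d})=O(2^{(D+1)d\beta N}).
\]
Taking $\beta\leq\delta/((D+1)d)$, where $\delta$ is the constant of rETH, gives a contradiction.
\end{proof}

By Proposition~\ref{p:upper}, the order $\log m$ in the first item cannot be increased. The proof also applies to approval ballots. There it shows that, up to constant factors, approval voting is as easy to control approximately as any rule that meets two basic requirements.

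\begin{corollary}
Assume rETH. Let $\cale$ be a rule on approval ballots with the following properties in elections with at least one vote.
\begin{enumerate}
\item A candidate is not the unique winner if some rival is approved by every voter.
\item For some $\varepsilon>0$, a candidate approved by every voter is the unique winner if each rival is approved by at most an $\varepsilon$ fraction of the voters.
\end{enumerate}
Then the conclusions of Theorem~\ref{t:main} hold for $\cale$ in the unique-winner model.
\end{corollary}

\begin{proof}
In Construction~\ref{c:election}, let each vote approve exactly $p$ and its lifted rivals. The first property takes the place of the Paretian axiom. The second applies to the election built from $H$, by condition (b).
\end{proof}

\subsection{Rules of Large Depth}

For entry-proof rules we need not prescribe who wins any particular election. A single election with a deep winner is enough for a lower bound, whatever that election looks like.

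\begin{theorem}\label{t:depth}
Assume randomized Gap-ETH. There is a constant $\lambda$ with the following property. Let $\cale$ be Paretian and entry-proof, and let $d\geq1$. If opt-$\cale$-CCAV has an $o(\log m/\log\log m)$-approximation algorithm with running time $O(|I|^d)$, then $\cale$ has depth at most $\lambda d$.
\end{theorem}

\begin{proof}
Let $\delta$ and $\gamma$ be the constants of the hypothesis. Set $q=\lceil16d/\delta\rceil$ and $t=\lceil q\ln(2/\gamma)\rceil$. Since $t+1=O(d)$, it suffices to show that the depth is at most $t+1$. Suppose instead that $p$ wins an election with candidates $C^*$ and votes $v_1,\ldots,v_n$, and that $p$ has depth greater than $t+1$ there. Since $\cale$ is Paretian, $n>t+1$. This election is fixed, so its size is a constant.

Let $\varphi$ be a formula with $N$ clauses, where $N$ is large. Split the clauses as evenly as possible into $q^n$ blocks, indexed by the vectors $y\in[q]^n$. Group $j$ receives the blocks with $y_j=1$, which contain at most $N/q+q^n$ clauses. Let $X_j$ be the set of variables in these clauses, and let $A_j$ be the set of assignments to $X_j$ that satisfy them. With $M=2^{\lceil4N/q\rceil}$, there are at most $M$ labels in total.

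If $\varphi$ is satisfiable, there is a clique with $n$ labels. Conversely, a clique with $t$ labels extends to an assignment that violates at most
\[
(1-1/q)^tN+q^n\leq\gamma N/2+q^n<\gamma N
\]
clauses. So every set of labels is $t$-safe if each assignment violates at least $\gamma N$ clauses.

Let $K$ be the largest integer with $\rho(n,K)\geq1/M$. Then $K=\Theta(\log M/\log\log M)$ and $2^K\leq M$. Use Lemma~\ref{l:safe} with $s=K$ to draw independent $t$-safe sets $S_1,\ldots,S_{M^2}$. Except with probability at most $(M+1)^Ke^{-M}=o(1)$, each $t$-safe set of at most $K$ labels lies in one of them. Assume that this holds, and build the following instance.
\begin{itemize}
\item The candidates are those of $C^*$ and new candidates $c_1,\ldots,c_{M^2}$.
\item The only registered vote is $v_1$, with all new candidates inserted immediately above $p$.
\item For each $j\geq2$ and each $a\in A_j$ there is one unregistered vote. It is obtained from $v_j$ by inserting the candidates $c_\ell$ with $a\in S_\ell$ immediately above $p$, and the other new candidates at the bottom.
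\end{itemize}

Suppose that $\varphi$ is satisfiable. Take a clique $a_1,\ldots,a_n$ with $a_j\in A_j$, and add the votes of $a_2,\ldots,a_n$. Restricted to $C^*$, the result is our fixed election. Consider a new candidate $c_\ell$. Since $S_\ell$ is $t$-safe, at most $t+1$ of the $n$ votes have $c_\ell$ above $p$. As $p$ has depth greater than $t+1$, some $c\in C^*$ is above $p$ in all of those votes. In them $c$ is also above $c_\ell$, because $c_\ell$ was inserted immediately above $p$. In the other votes $c_\ell$ is below all of $C^*$. Thus $c$ dominates $c_\ell$. Since $\cale$ is entry-proof, $p$ wins, and so $\OPT\leq n$.

Suppose that every assignment violates at least $\gamma N$ clauses. The labels of any collection of at most $K$ unregistered votes lie in some $S_\ell$. After these votes are added, $c_\ell$ dominates $p$. So every solution has more than $K$ votes.

Here $m=M^2+O(1)$, $n$ is constant, and $K=\Theta(\log m/\log\log m)$. The assumed algorithm therefore distinguishes the two cases for large $N$. The instance is built in time $O(M^4)$, so the total time is
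\[
O(M^{4d})=O(2^{16dN/q})=O(2^{\delta N}).
\]
This contradicts the hypothesis.
\end{proof}

In particular, under this hypothesis, no Paretian entry-proof rule of infinite depth has a constant-factor approximation for adding voters. By Proposition~\ref{p:quasi}, the linear dependence on $d$ is optimal in the nonunique-winner model.

\section{Related Work}

Control was introduced by Bartholdi, Tovey, and Trick~\cite{BTT}, and Brelsford~\cite{Bre} began the study of its approximability. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH} gave approximation algorithms for weighted control under $t$-approval and $t$-veto. Bui et al.~\cite{BCLN} treated plurality, approval, and Condorcet. Their lower bounds for adding voters need only $\mathrm{P}\neq\mathrm{NP}$, but each concerns a single rule. Their axiomatic result is an upper bound: deleting candidates has an $O(m)$-approximation under every rule that elects an unopposed candidate.

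Two earlier results on adding voters cover whole classes of rules. Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS} classified the decision problem for pure scoring rules. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH} showed that the weighted problem is NP-hard for every Condorcet-consistent rule, which is the closest precedent for Theorem~\ref{t:main}. Their reduction allows the entire pool to be added, so it also gives inapproximability in the weighted setting. It encodes Partition in the weights and does not apply to unweighted votes. Chavrimootoo et al.~\cite{Axi} use axioms for a different purpose, namely to separate control types.

Our reductions draw on parameterized inapproximability. Cliques of consistent partial assignments go back to Feige et al.~\cite{FGLSS}. The grouping of clauses in Theorem~\ref{t:depth} follows the approach of Chalermsook et al.~\cite{CCK}. Guruswami and Ren~\cite{GR} and Lin and Zheng~\cite{LZ} recently proved hardness of approximating parameterized set cover with ratios near $\log n/\log\log n$, under the weaker assumption $\mathrm{FPT}\neq\mathrm{W}[1]$. Hashing a short list and checking that its image contains no solution, as in Lemma~\ref{l:safe}, is the method of~\cite{GR}. The random graph in Proposition~\ref{p:gap} is a relative of Lin's threshold graphs~\cite{Lin}, which have been composed with set cover instances before~\cite{LRSW}.

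Ordinary set cover hardness does not suffice for our purpose. A cover makes $p$ undominated, but it does not force an unknown rule to elect $p$. We need a solution in which nearly every voter prefers $p$ to each rival. Proposition~\ref{p:gap} provides this together with a gap of order $\log m$. The sampling argument in Proposition~\ref{p:quasi} is the usual one for sparse strategies in zero-sum games~\cite{LY}.

\section{Conclusion}

Under rETH, every Paretian rule that respects compromise makes control by adding voters hard to approximate within $o(\log m)$, and some such rule admits a logarithmic ratio. Thus the logarithmic bound known for approval voting is the least protection that any rule in this class provides. Under randomized Gap-ETH, Paretian entry-proof rules can be easy to control only if boundedly many voters witness that each winner is undominated.

Several questions remain. Our hard instances have one registered voter and a constant optimum, so they do not exclude an additive error of $O(\log m)$. It would be useful to know which further axioms exclude it. We do not know whether Proposition~\ref{p:gap} can be derandomized, whether $\mathrm{P}\neq\mathrm{NP}$ suffices for Theorem~\ref{t:main} in the unique-winner model, or whether the factor $\log\log m$ can be removed from Theorem~\ref{t:depth}. Finally, our theorems say nothing about rules such as instant runoff, whose winners always have a first-place vote. An axiomatic account of their resistance would need a different reason for $p$ to lose.

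\end{document}
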